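# STEIN'S LEMMA FOR MIXTURE MULTIVARIATE SKEW-ELLIPTICAL DISTRIBUTIONS: A PROOF BY REFLECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guan, Xie and Zhu (2017) extended Stein's Lemma to mixtures of multivariate skew-elliptical distributions, using multivariate integration by parts under a boundary condition. This paper gives a simpler proof, in which each point is paired with its mirror image and two integrals are exchanged. The regression and skewing functions are assumed differentiable and the expectations involved finite. No boundary condition is needed. The printed theorem has two errors, an omitted dispersion matrix and an invalid simplification of the centering vector. A counterexample is given, and the corrected theorem is proved for the whole class of distributions.

*Key words and phrases:* Central subspace, reflection, skew-elliptical mixtures, Stein's Lemma, sufficient dimension reduction.

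## 1. Introduction

Let $Y$ be a response and $\mathbf X$ a predictor vector in $R^p$. Sufficient dimension reduction looks for a $p\times K$ matrix $\mathbf B$ such that

$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf B^\tau\mathbf X, \tag{1.1}$$

where $\tau$ denotes transposition. The minimal column space of such a matrix, when it exists, is the central subspace $S_{Y|\mathbf X}$ (Cook (1998)). For normal predictors, Stein's Lemma (Stein (1981)) turns moments of $(\mathbf X,Y)$ into vectors of this subspace (Li (1992)). Theorem 1 of Guan, Xie and Zhu (2017), hereafter GXZ, extends the lemma to mixture multivariate skew-elliptical (MMSE) distributions.

Several routes to such identities are known. Landsman (2006) and Landsman and Nešlehová (2008) treated elliptical distributions, and Landsman, Vanduffel and Yao (2013) simplified the proof by conditioning; see also Landsman, Vanduffel and Yao (2015). For spherical distributions one can apply the divergence theorem to balls (Brandwein and Strawderman (2012)). Mijoule, Reinert and Swan (2018) reduce to the spherical case and solve a differential equation for a Stein kernel. Sklaviadis et al. (2026) handle Pearson type II distributions by standardizing and integrating by parts coordinatewise. Skewed versions are in Adcock (2007) and Adcock, Landsman and Shushi (2021). GXZ rely on an integration by parts formula over a general domain, stated without proof as their Lemma A.1, and assume that its boundary terms vanish. Tian (2026) makes a similar assumption for a score-based identity.

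The proof here rests on one calculation in one variable, (A.3) below. It uses the fundamental theorem of calculus on a bounded interval and Fubini's theorem, and it requires only that the derivatives and expectations in the identity exist. No boundary term arises. Theorem 1 of GXZ is false as printed, so it is proved with the two corrections described in Remark 1.

The ingredients have earlier sources. Replacing integration by parts with Fubini's theorem is the idea of Stein (1981). Pairing $t$ with $-t$ is the known way to construct the zero bias transform (Goldstein and Reinert (1997)) of a symmetric variable; see Chen, Goldstein and Shao (2011, Proposition 2.3), Pitman and Ross (2012) and, for coordinate-symmetric vectors, Goldstein (2007). These are the closest precedents for (A.3). Fathi et al. (2022) note the link between zero biasing and the elliptical identity. Grouping the skewing factor with the regression function is already done in GXZ. The contribution here is to combine these devices along suitably chosen lines, so that one calculation covers every component.

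Section 2 sets out the distributions, and Section 3 states the results. Two examples are in Section 4, and Section 5 compares the proofs. The arguments are given in the Appendix.

## 2. Skew-elliptical Distributions and Their Mixtures

For $j=1,\dots,L$, let $g_j^{(p+q)}$ be the density generator of a $(p+q)$-dimensional elliptical distribution, and put

$$g_j(u)=\int_{R^q}g_j^{(p+q)}(u+\|\mathbf y\|^2)\,d\mathbf y,\qquad G_j(u)=\frac12\int_u^\infty g_j(t)\,dt. \tag{2.1}$$

As in GXZ, $G_j$ is taken to be finite on $(0,\infty)$. Given $\mu_j\in R^p$ and a positive definite $\Sigma_j$, write $Q_j(\mathbf x)=(\mathbf x-\mu_j)^\tau\Sigma_j^{-1}(\mathbf x-\mu_j)$.

**Definition 1** (MMSE distribution)**.** The vector $\mathbf X$ is MMSE if its density is $\sum_{j=1}^Lw_jf_j$, with positive weights summing to one and

$$f_j(\mathbf x)=c_j\,g_j\{Q_j(\mathbf x)\}\,\Psi_j(\mathbf x).$$

Here $c_j$ is the normalizing constant, and the skewing function $\Psi_j$, with values in $[0,1]$, is

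$$\Psi_j(\mathbf x)=\frac{|D_j|^{-1/2}}{g_j\{Q_j(\mathbf x)\}}\int_{\mathbf y\le C_j^\tau\mathbf x+\nu_j}g_j^{(p+q)}\{Q_j(\mathbf x)+\mathbf y^\tau D_j^{-1}\mathbf y\}\,d\mathbf y$$

for a $p\times q$ matrix $C_j$, a vector $\nu_j\in R^q$ and a positive definite $D_j$.

GXZ write $\Psi_j(\mathbf x)$ as $\Psi_q(C_j^\tau\mathbf x+\nu_j;D_j,g^{(q)}_{Q_j(\mathbf x)})$. Two special cases are used later.

(1) If $C_j=0$ and $\nu_j=0$, then $\Psi_j$ is constant and the component is elliptical.

(2) The normal generator gives a skew normal component. Then $G_j(u)=g_j(u)=(2\pi)^{-p/2}e^{-u/2}$ and $\Psi_j(\mathbf x)=\Phi_q(C_j^\tau\mathbf x+\nu_j;D_j)$, where $\Phi_q(\cdot\,;D_j)$ is the distribution function of $N_q(0,D_j)$.

Let $R_j\in(0,\infty]$ be the least value beyond which $g_j^{(p+q)}$ vanishes almost everywhere. By (2.1), $g_j$ and $G_j$ are both positive on $[0,R_j)$ and both zero from $R_j$ on. Put

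$$U_j=\{\mathbf x:Q_j(\mathbf x)<R_j\},\qquad \rho_j(\mathbf x)=\frac{G_j\{Q_j(\mathbf x)\}}{g_j\{Q_j(\mathbf x)\}}\quad(\mathbf x\in U_j).$$

The set $U_j$ is an open ellipsoid or all of $R^p$.

## 3. The Generalized Lemma

### 3.1. The two-point case

If $W$ takes the values $t$ and $-t$ with equal probability and $\eta$ is absolutely continuous, then

$$E[W\eta(W)]=\frac t2\{\eta(t)-\eta(-t)\}=\frac t2\int_{-t}^t\eta'(s)\,ds. \tag{3.1}$$

An elliptical density is symmetric on every line, so it is a mixture of such two-point distributions. The theorem below is an average of (3.1).

### 3.2. Stein's Lemma for skew-elliptical mixtures

Write $E_j$ for expectation when $\mathbf X$ has density $f_j$ and the conditional distribution of $Y$ given $\mathbf X$ is unchanged. Thus $E=\sum_jw_jE_j$. Inside expectations, functions of $\mathbf x$ are evaluated at $\mathbf X$.

**Theorem 1** (Stein's Lemma for MMSE)**.** *Let $\mathbf X$ be MMSE, let $m$ be measurable, and suppose $H(\mathbf x)=E[m(Y)\mid\mathbf X=\mathbf x]=h(\mathbf B^\tau\mathbf x)$ with $h$ differentiable. For each $j$, assume that $\Psi_j$ is differentiable on $U_j$ and that*

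$$m(Y),\qquad m(Y)\mathbf X,\qquad \rho_j\nabla h(\mathbf B^\tau\mathbf X),\qquad m(Y)\rho_j\nabla\ln\Psi_j$$

*are integrable under $E_j$. Then*

$$E_j[m(Y)(\mathbf X-\mu_j)]=\Sigma_jE_j[\rho_j\nabla H]+\Sigma_jE_j[m(Y)\rho_j\nabla\ln\Psi_j]. \tag{3.2}$$

*If $E[H]\ne0$ and $\mu^*=\sum_jw_j\mu_jE_j[H]/E[H]$, then*

$$
\begin{aligned}
\sum_{j=1}^Lw_j\Sigma_jE_j[\rho_j\nabla H]
&=\sum_{j=1}^Lw_j\Sigma_j\mathbf B\,E_j[\rho_j\nabla h(\mathbf B^\tau\mathbf X)]\\
&=E[m(Y)(\mathbf X-\mu^*)]-\sum_{j=1}^Lw_j\Sigma_jE_j[m(Y)\rho_j\nabla\ln\Psi_j].
\end{aligned}\tag{3.3}
$$

*For any value of $E[H]$, (3.3) holds with $\sum_jw_jE_j[m(Y)(\mathbf X-\mu_j)]$ in place of $E[m(Y)(\mathbf X-\mu^*)]$. For skew normal components, these identities hold with $\rho_j=1$ and $\Psi_j(\mathbf x)=\Phi_q(C_j^\tau\mathbf x+\nu_j;D_j)$.*

**Remark 1.** Formula (3.3) and its skew normal case are (3.5) and (3.6) of GXZ, with two corrections. First, the leading sum in their (3.5) omits $\Sigma_j$. Second, they define $\mu^*$ as above and then equate it with $\sum_jw_j\mu_j$, on the ground that $E_j[H]=E[H]$ for all $j$. That need not hold. By Theorem 1, their simpler centering is valid exactly when

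$$\sum_jw_j\{E_j[H]-E[H]\}\mu_j=0.$$

This covers a single component, a common location, and equal $E_j[H]$. Example 1 shows that both corrections are necessary.

**Remark 2.** GXZ also assume that $m$ is differentiable and, in their (3.4), that $G_j(Q_j)H$ vanishes at the boundary of the support. Theorem 1 needs neither. Its proof does not use the particular form of $\Psi_j$, only that it is nonnegative and differentiable.

**Remark 3.** GXZ do not say exactly where, or in what sense, derivatives are to exist. Theorem 1 also holds under the following weaker readings.

(a) The derivatives are weak derivatives.

(b) $H$ and $\Psi_j$ are differentiable only on an open set $O\subseteq U_j$ outside which $f_j=0$ almost everywhere, and $H\Psi_j\to0$ at each point of $\partial O\cap U_j$.

When $O$ is the part of $U_j$ interior to the support, their boundary condition implies the limit in (b), since $G_j(Q_j)>0$ on $U_j$ and $\Psi_j\le1$.

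### 3.3. Identification of $S_{Y|\mathbf X}$

Let the columns of $\mathbf B$ be a basis of $S_{Y|\mathbf X}$. The identification result in Theorem 2 of GXZ follows as in their paper. Take one component and real functions $m(\cdot,y)$ that satisfy the conditions of Theorem 1. With $\zeta(y)=E[\rho\nabla h(\mathbf B^\tau\mathbf X,y)]$, (3.2) gives

$$M(y):=\Sigma^{-1}E[m(Y,y)(\mathbf X-\mu)]-E[m(Y,y)\rho\nabla\ln\Psi]=\mathbf B\zeta(y).$$

If $Z=E[\zeta(Y)\zeta(Y)^\tau]$ exists, then $E[M(Y)M(Y)^\tau]=\mathbf BZ\mathbf B^\tau$. The column space of this matrix lies in $S_{Y|\mathbf X}$, and equals it when $Z$ is nonsingular.

The pairing step alone gives the sufficiency part of their Corollary 2, read as in their Remark 2 and with the corrected centering. No derivatives are needed for this.

**Proposition 1.** *Let $\mathbf X$ be MMSE, with $m(Y)$ and $m(Y)\mathbf X$ integrable. Suppose that every $\Sigma_j$ is a positive multiple of one matrix $\Sigma$, and that the columns of every $C_j$ lie in $S_{Y|\mathbf X}$. Then*

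$$\Sigma^{-1}\sum_jw_jE_j[m(Y)(\mathbf X-\mu_j)]\in S_{Y|\mathbf X}.$$

## 4. Examples

**Example 1** (The printed statement fails)**.** Let $\theta=(1,1)^\tau$,

$$\mathbf X\sim\tfrac12N_2(\theta,2I)+\tfrac12N_2(-\theta,2I),\qquad m(Y)=Y=1+X_1.$$

Then $\mathbf B=(1,0)^\tau$, $\rho_j=1$, the $\Psi_j$ are constant, and all the assumptions of GXZ hold. With the centering $\sum_jw_j\mu_j=0$, the three members of their (3.5) are

$$(1,0)^\tau,\qquad(2,0)^\tau,\qquad E[Y\mathbf X]=(2I+\theta\theta^\tau)\mathbf B=(3,1)^\tau.$$

Here $E_1[H]=2$, $E_2[H]=0$ and $E[H]=1$, so the correct centering is $\mu^*=\theta$. All three members of (3.3) then equal $(2,0)^\tau$.

**Example 2** (The boundary condition is restrictive)**.** Let $X$ have density $f=2\phi\Phi$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Take $m(Y)=H(X)$ with $H(x)=\Phi(-x)/\phi(x)$. Then $G(x^2)H(x)=\Phi(-x)\to1$ as $x\to-\infty$, so (3.4) of GXZ fails. Theorem 1 still applies, because $Hf=2\Phi(x)\Phi(-x)$ has Gaussian tails and $H'=xH-1$. Direct calculation gives $E[XH]=0$, $E[H']=-1$ and $E[H\phi/\Phi]=1$, in agreement with (3.2).

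## 5. Concluding Remarks

Integration by parts is short as a formal calculation, and the saving here is in what must be justified. That route differentiates $G_j(Q_j)$, applies a boundary formula on a possibly unbounded domain, and must then remove the boundary term by a hypothesis or a limiting argument. All three steps disappear in (A.3). The proof also avoids the reduction to the spherical case, the surface integrals and the conditional distribution theory found in the other routes. This is a comparison of methods; no novelty is claimed for the elliptical identity or for the conditions under which it holds.

Any proof of Theorem 1 must also prove the univariate normal lemma. Stein's argument for that case exchanges integrals twice, once on each half-line. After pairing the half-lines, one exchange suffices for every generator and dimension.

## Appendix: Proofs

The fundamental theorem of calculus is used in this form: if $\eta$ is differentiable at every point of $[\alpha,\beta]$ and $\eta'$ is integrable there, then $\eta(\beta)-\eta(\alpha)=\int_\alpha^\beta\eta'$ (Rudin (1987, Theorem 7.21)). For continuous derivatives the elementary version is enough.

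**Proof of Theorem 1.** Fix $j$ and drop it from the notation. Let $F=cH\Psi$ on $U$. Off $U$, where $g(Q)=G(Q)=0$, set $F$ and $\nabla F$ to zero. Almost everywhere,

$$F\,g(Q)=Hf,\qquad \nabla F\;G(Q)=\rho\,(\nabla H+H\nabla\ln\Psi)\,f. \tag{A.1}$$

The right sides are read as zero where $f=0$. This is consistent, since a zero of $\Psi$ in $U$ is a minimum, so that $\nabla\Psi=0$ and $\nabla F=0$ there. After conditioning on $\mathbf X$, (3.2) therefore reads

$$\int(\mathbf x-\mu)\,F\,g(Q)\,d\mathbf x=\int\Sigma\nabla F\;G(Q)\,d\mathbf x, \tag{A.2}$$

and both integrals converge absolutely by assumption.

Take any $\mathbf a$ with $\mathbf a^\tau\Sigma\mathbf a=1$, and put $\mathbf v=\Sigma\mathbf a$. Every $\mathbf x$ is uniquely $\mathbf z+t\mathbf v$ with $\mathbf a^\tau(\mathbf z-\mu)=0$. This change of variables has constant Jacobian, and

$$\mathbf a^\tau(\mathbf x-\mu)=t,\qquad Q(\mathbf x)=r+t^2,\quad\text{where } r=Q(\mathbf z).$$

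Write $\eta(t)=F(\mathbf z+t\mathbf v)$ and $\eta'(t)=\mathbf a^\tau\Sigma\nabla F(\mathbf z+t\mathbf v)$. For almost every $\mathbf z$ the first and last integrals below converge absolutely, and

$$
\begin{aligned}
\int_{-\infty}^\infty t\,g(r+t^2)\,\eta(t)\,dt
&=\int_0^\infty t\,g(r+t^2)\,\{\eta(t)-\eta(-t)\}\,dt\\
&=\int_0^\infty t\,g(r+t^2)\int_{-t}^t\eta'(s)\,ds\,dt\\
&=\int_{-\infty}^\infty\eta'(s)\,G(r+s^2)\,ds.
\end{aligned}\tag{A.3}
$$

In the second equality only those $t$ with $r+t^2<R$ contribute. For them the segment $|s|\le t$ lies in $U$, and $\eta'$ is integrable on it because $G(r+s^2)\ge G(r+t^2)>0$. The third equality is Fubini's theorem with

$$\int_{|s|}^\infty t\,g(r+t^2)\,dt=G(r+s^2).$$

It applies because the double integral of the absolute value is $\int|\eta'(s)|G(r+s^2)\,ds<\infty$.

Integrating (A.3) over $\mathbf z$ gives (A.2) multiplied by $\mathbf a^\tau$. Such vectors $\mathbf a$ span $R^p$, so (3.2) holds.

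Finally, multiply (3.2) by $w_j$, sum over $j$, and use $\nabla H(\mathbf x)=\mathbf B\nabla h(\mathbf B^\tau\mathbf x)$. This gives both forms of (3.3), since for $E[H]\ne0$

$$\sum_jw_jE_j[m(Y)(\mathbf X-\mu_j)]=E[m(Y)\mathbf X]-\sum_jw_jE_j[H]\mu_j=E[m(Y)(\mathbf X-\mu^*)].$$

The skew normal statement is special case (2) of Section 2. $\square$

**Proof of Remark 3.** Only (A.1) and the equality $\eta(t)-\eta(-t)=\int_{-t}^t\eta'$ need checking.

(a) A weakly differentiable function has a version that is locally absolutely continuous on almost every line in a given direction, and its derivative along these lines equals the weak derivative almost everywhere (Ziemer (1989, Theorem 2.1.4), after a linear change of coordinates). Apply this to $H$ and $\Psi$, and define $\nabla F$ by the product rule. Products of absolutely continuous functions on a segment are absolutely continuous and obey that rule, so the equality holds for almost every $\mathbf z$. The minimum argument along coordinate lines gives $\nabla\Psi=0$ almost everywhere on $\{\Psi=0\}$, and hence (A.1).

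(b) Set $F$ and $\nabla F$ to zero off $O$. Then (A.1) holds and $\eta$ is continuous on $[-t,t]$. The set $\{s\in(-t,t):\mathbf z+s\mathbf v\in O\}$ is a countable union of disjoint open intervals. Over each, $\eta'$ integrates to the increment of $\eta$. Since $\eta$ vanishes wherever the line is outside $O$, these increments sum to $\eta(t)-\eta(-t)$. $\square$

**Proof of Proposition 1.** Fix $j$ and a nonzero $\mathbf v$ orthogonal to $S_{Y|\mathbf X}$. Scale it so that $\mathbf v^\tau\Sigma_j^{-1}\mathbf v=1$, and use the coordinates above with $\mathbf a=\Sigma_j^{-1}\mathbf v$. By (1.1) and Definition 1, $F$ depends on $\mathbf x$ only through $\mathbf B^\tau\mathbf x$, $C_j^\tau\mathbf x$ and $Q_j(\mathbf x)$. Along $\mathbf z+t\mathbf v$ the first two are constant and the third is even in $t$. Thus $\eta$ is even and the left side of (A.3) is zero. Integrating over $\mathbf z$ and using the proportionality of $\Sigma_j$ and $\Sigma$ gives

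$$\mathbf v^\tau\Sigma^{-1}E_j[m(Y)(\mathbf X-\mu_j)]=0.$$

This holds for every $j$ and every $\mathbf v$ orthogonal to $S_{Y|\mathbf X}$, which proves the claim. $\square$
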